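# A Short Proof of the Corrected Variance Formula for the Kernel Gradient Estimate From Contaminated Associated Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the deconvolution kernel estimate of the gradient of a $p$-dimensional density of a stationary associated process, observed with i.i.d. ordinary smooth noise of order $\beta\ge1$. Djeddour and Meddahi (2014) stated a formula for its asymptotic covariance matrix. We show that this formula is false as printed, and give a short proof of the correct one: the normalization is $nh_n^{(2\beta+1)p+2}$, and the limit is their constant times the identity matrix. We assume that the square roots of the covariances are summable, that the kernel satisfies one integrability condition, and that the density of the observations is bounded and is continuous at the point considered. These conditions all follow from theirs.

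**Keywords:** kernel estimator, gradient, association, deconvolution, conditional variance

**AMS Subject classification:** 62G07, 62G20

## 1. Introduction

Let $(X_i)_{i\ge1}$ be a strictly stationary real process such that $(X_1,\dots,X_p)$ has a density $f$. The data are
$$Y_i=X_i+\epsilon_i,\qquad i=1,\dots,n,$$
where the $\epsilon_i$ are i.i.d. with known density $q$ and independent of $(X_i)_i$. The density of $(Y_1,\dots,Y_p)$ is then $g=f*q^{\otimes p}$. We are interested in the variance of the kernel estimate $\nabla\widehat f_n(x)$ of $\nabla f(x)$, with bandwidth $h_n$.

Deconvolution kernel estimates were studied for independent data by Stefanski and Carroll (1990), and by Fan (1991), who also treated derivatives. Masry (1991, 2003) considered multivariate densities of mixing and of associated processes. For the gradient under association, Theorem 8 of Djeddour and Meddahi (2014), cited below as DM, asserts that
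$$nh_n^{(2\beta+1)p+1}\operatorname{var}\nabla\widehat f_n(x)\to\sigma^2(x)\,1_p, \tag{1}$$
where $1_p$ is the matrix of ones and $\sigma^2(x)$ is given in (6) below.

**Statement (1) cannot be proved, because it fails wherever $g(x)>0$** (Corollary 8). Under the hypotheses of DM, and indeed under weaker ones, we prove that
$$nh_n^{(2\beta+1)p+2}\operatorname{var}\nabla\widehat f_n(x)\to\sigma^2(x)\,I_p,$$
with the same estimate and the same constant. Here $I_p$ is the identity matrix.

The argument of DM is the only one we know for the gradient. It needs $L_1$ bounds for the deconvolution kernel and its derivative, obtained by integrating by parts twice. It also needs a uniform bound involving joint densities of pairs of blocks, Birkel's inequality, and a division of the lags into three ranges with a tuned cutoff. We use none of these. We condition on $(X_i)_i$. The conditional mean is an ordinary kernel sum, whose variance is negligible by a single comparison with a monotone function. The conditional variance involves only $p$ lags, and only lag zero contributes.

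The tools are known. The closest earlier argument is that of van Es, Spreij and van Zanten (2005, proof of Theorem 4.2), who use the same conditioning to bound the order of the variance for a mixing process with supersmooth noise. Comte, Dedecker and Taupin (2008, Proposition 4.1 and Remark 4.1) cancel the noise from the covariance terms of a univariate integrated risk bound, including for associated inputs. Identity (2) goes back to Stefanski and Carroll (1990). The comparison with a monotone function is due to Newman (1980, 1984), and (4) is Hoeffding's identity (see Lehmann, 1966). Our contribution is to combine them so as to get the exact limit from $L_2$ estimates alone.

**Definition 1** (Esary, Proschan, & Walkup, 1967) The process $(X_i)_i$ is *associated* if any two square integrable, coordinatewise nondecreasing functions of $(X_1,\dots,X_n)$ have nonnegative covariance, for every $n$.

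**Example 2** A stationary Gaussian process with covariances $c_l=(1+l)^{-\gamma}$ is associated (Pitt, 1982). Our covariance condition holds for $\gamma>2$, whereas that of DM requires $\gamma>2+2/p$.

## 2. Notations and Assumptions

### 2.1 Notations

Throughout, $h=h_n\in(0,1]$ tends to $0$, the point $x\in\mathbb R^p$ is fixed, and $C$ denotes constants independent of $n$ and $h$. We put
$$\mathbf X_j=(X_{j+1},\dots,X_{j+p}),\qquad \mathbf Y_j=(Y_{j+1},\dots,Y_{j+p}),\qquad c_l=\operatorname{cov}(X_1,X_{1+l}).$$

Let $\overline K$ be an even probability density on $\mathbb R$. Let $\overline\phi_K$ and $\phi_q$ be the characteristic functions of $\overline K$ and $q$. Define
$$\overline W_h(u)=\frac1{2\pi}\int e^{-itu}\frac{\overline\phi_K(t)}{\phi_q(t/h)}\,dt,\qquad K=\overline K^{\otimes p},\qquad W_h=\overline W_h^{\otimes p}.$$
The sign in the exponent is that of equations (1) and (3) of DM.

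### 2.2 Assumptions

**(B1)** The process $(X_i)_i$ is associated, has finite variance, and $\sum_l\sqrt{c_l}<\infty$.

**(B2)** The function $\phi_q$ has no zero, and $t^\beta\phi_q(t)\to B_1$ as $t\to+\infty$, for some $\beta\ge1$ and some complex $B_1\neq0$.

**(B3)** $\int|t|^{2\beta+2}|\overline\phi_K(t)|^2dt<\infty$.

**(B4)** The density $g$ is bounded, and it is continuous at $x$.

As in DM, we write
$$D_1=\frac1{2\pi|B_1|^2}\int|t|^{2\beta}|\overline\phi_K(t)|^2dt,\qquad D_2=\frac1{2\pi|B_1|^2}\int|t|^{2\beta+2}|\overline\phi_K(t)|^2dt.$$

**Remark 3** The hypotheses of DM's Theorem 8 imply (B1)–(B4) at every $x$.

- Their (A3) asks that $\sum l^\delta c_l$ be finite for some $\delta>1+2/p$. This gives (B1), because $\big(\sum_{l\ge1}\sqrt{c_l}\big)^2\le\sum_{l\ge1} l^\delta c_l\cdot\sum_{l\ge1} l^{-\delta}$.
- Conditions (B2) and (B3) are among the hypotheses of their Lemmas 5 and 4, respectively.
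- Their Lemma 5 also requires $\int|t|^{\beta-2}|\overline\phi_K(t)|^2dt<\infty$. Since $\overline\phi_K(0)=1$, this forces $\beta>1$. Then $\phi_q\in L_1$, so $q$ is bounded and $g=f*q^{\otimes p}$ is bounded and continuous.

Thus (B4) is automatic for $\beta>1$. For $\beta=1$ it holds whenever $f$ or $q$ is bounded.

## 3. Some Auxiliary Lemmas

**Lemma 4** *Assume (B2) and (B3).*

*i) The functions $\overline K$, $\overline K'$ and $\overline W_h$ are real, bounded and locally absolutely continuous, with derivatives in $L_2$. For $r=0,1$ and all $u\in\mathbb R$,*
$$E\,\overline W_h^{(r)}(u-\epsilon_1/h)=\overline K^{(r)}(u). \tag{2}$$

*ii) As $h\to0$, the vector function $L_h=h^{\beta p}\nabla W_h$ converges in $L_2(\mathbb R^p)$ to a limit $L$ with $\int LL^T=D_1^{p-1}D_2\,I_p$.*

*Proof.* By (B2) and continuity, $1/|\phi_q(t)|\le C(1+|t|)^\beta$. Hence the Fourier transform $\psi_h(t)=h^\beta\overline\phi_K(t)/\phi_q(t/h)$ of $h^\beta\overline W_h$ satisfies
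$$|\psi_h(t)|\le C(1+|t|)^\beta|\overline\phi_K(t)|. \tag{3}$$

i) By (3) and (B3), both $(1+|t|)\psi_h$ and $(1+|t|)^2\overline\phi_K$ are in $L_2$. This gives the stated regularity, where we take the continuous version of $\overline K$. The function $\overline W_h$ is real because $\psi_h(-t)$ is the conjugate of $\psi_h(t)$.

The left side of (2) is the convolution of $\overline W_h^{(r)}$ with the density of $\epsilon_1/h$. Both factors are in $L_2$, the second by (B2). The product of their transforms is $(-it)^r\overline\phi_K(t)$, so Parseval's identity gives (2).

ii) By (B2), $\psi_h(t)$ converges for $t\ne0$ to a limit $\psi(t)$ with $|\psi(t)|=|t|^\beta|\overline\phi_K(t)|/|B_1|$. By (3) and dominated convergence, $(1+|t|)(\psi_h-\psi)\to0$ in $L_2$. So $h^\beta\overline W_h\to w$ and $h^\beta\overline W_h'\to w'$ in $L_2$, where $w$ has transform $\psi$. Since $|\psi|$ is even, Parseval's identity gives
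$$\int w^2=D_1,\qquad\int (w')^2=D_2,\qquad\int ww'=0.$$
Take $L=\nabla(w^{\otimes p})$. Each diagonal entry of $\int LL^T$ equals $D_1^{p-1}D_2$, and every other entry contains the factor $\int ww'$. □

**Lemma 5** *Assume (B1). Let $F_1,\dots,F_p$ be bounded, locally absolutely continuous real functions with $F_i'\in L_2$. Then*
$$T=\sum_{j=0}^{n-p}\prod_{i=1}^pF_i\Big(\frac{x_i-X_{j+i}}h\Big)\qquad\text{satisfies}\qquad \operatorname{var}T=o(n/h).$$

*Proof.* Let $M$ bound all the $|F_i|$, and put
$$a(s)=\frac{M^{p-1}}h\sum_{i=1}^p\Big|F_i'\Big(\frac{x_i-s}h\Big)\Big|,\qquad A(u)=\int_0^ua(s)\,ds,\qquad U=\sum_{m=1}^nA(X_m).$$
Then $h\|a\|_2^2\le C$. Also $A(u)^2\le\|a\|_2^2|u|$, so $U$ is square integrable.

A given $X_m$ occupies position $i$ in at most one term of $T$, so $|\partial T/\partial X_m|\le a(X_m)$ almost everywhere. Hence $U+T$ and $U-T$ are coordinatewise nondecreasing. By association,
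$$\operatorname{var}U-\operatorname{var}T=\operatorname{cov}(U+T,U-T)\ge0.$$

Let $H_l(s,t)=\operatorname{cov}(\mathbf 1_{X_1>s},\mathbf 1_{X_{1+l}>t})$, which lies in $[0,1]$ by association. Writing $A(u)=\int a(s)(\mathbf 1_{u>s}-\mathbf 1_{0>s})\,ds$ and using Fubini's theorem, we get
$$\operatorname{cov}\big(A(X_1),A(X_{1+l})\big)=\iint a(s)a(t)H_l(s,t)\,ds\,dt. \tag{4}$$
The same identity with $1$ in place of $a$ reads $\iint H_l=c_l$, so $\|H_l\|_2\le\sqrt{c_l}$. By (B1), $H=\sum_{l\ge0}H_l$ belongs to $L_2(\mathbb R^2)$, and by stationarity
$$\frac hn\operatorname{var}T\le\frac hn\operatorname{var}U\le2h\iint a(s)a(t)H(s,t)\,ds\,dt.$$

Let $J$ be the set of points within $\sqrt h$ of one of $x_1,\dots,x_p$. Split the integral according to whether $s\in J$. By the Cauchy–Schwarz inequality, the right side is at most
$$C\|H\mathbf 1_{J\times\mathbb R}\|_2+C\sqrt h\,\|a\mathbf 1_{J^c}\|_2.$$
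The first term tends to $0$ because $J$ shrinks to a finite set. The second is at most $C\sum_i\big(\int_{|u|>h^{-1/2}}F_i'(u)^2du\big)^{1/2}$, which also tends to $0$. □

## 4. Main Results

### 4.1 The Estimate of $\nabla f(x)$

For $n>p$, the estimate of DM is
$$\nabla\widehat f_n(x)=\frac1{(n-p)h^{p+1}}\sum_{j=0}^{n-p}(\nabla W_h)\Big(\frac{x-\mathbf Y_j}h\Big). \tag{5}$$
Their $g_n$ is our $\nabla W_h$. The right side is defined almost surely, because $\overline W_h$ is differentiable almost everywhere and each $Y_i$ has a density.

### 4.2 Main Results

**Proposition 6** *Assume (B2) and (B3), and let $f$ be continuously differentiable with bounded gradient. Then $E\nabla\widehat f_n(x)\to\nabla f(x)$.*

**Theorem 7** *Assume (B1)–(B4); by Remark 3, the hypotheses of DM's Theorem 8 suffice. Then, for every sequence $h_n\to0$,*
$$\lim_{n\to\infty}nh_n^{(2\beta+1)p+2}\operatorname{var}\nabla\widehat f_n(x)=\sigma^2(x)\,I_p,\qquad \sigma^2(x)=D_1^{p-1}D_2\,g(x). \tag{6}$$

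Under the assumptions of both statements, $\nabla\widehat f_n(x)$ therefore converges to $\nabla f(x)$ in quadratic mean if $nh_n^{(2\beta+1)p+2}\to\infty$.

**Corollary 8** *Assume (B1)–(B4) and $g(x)>0$. Then the diagonal entries on the left of (1) tend to infinity, and the correlation between any two distinct components of $\nabla\widehat f_n(x)$ tends to $0$. In particular (1) is false, and for $p\ge2$ no change of scalar normalization repairs it.*

This is immediate from (6), since $D_1,D_2>0$. The two discrepancies arise in Section 5.2 of DM. There, a change of variables in $\mathbb R^p$ is given the Jacobian $h^{p+1}$ instead of $h^p$. Also, a Cauchy–Schwarz upper bound for the off-diagonal entries is taken as their limit.

### 4.3 Special Cases of the Main Result

Let $\overline K$ be the standard normal density.

*Laplace noise.* This case refutes (1) without using Theorem 7. Take $p=1$, i.i.d. standard normal $X_i$, $\phi_q(t)=(1+t^2)^{-1}$ and $h=1/\log n$. All the hypotheses of DM hold, with $\beta=2$. Here $\overline W_h=\overline K-h^{-2}\overline K''$ and the terms of (5) are i.i.d., so
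$$\operatorname{var}\widehat f_n'(x)\sim\frac1{nh^4}\cdot h\,g(x)\cdot h^{-4}\|\overline K'''\|_2^2=\frac{D_2\,g(x)}{nh^7}.$$
This agrees with (6), whereas (1) predicts the order $1/(nh^6)$.

*Exponential noise.* If $\phi_q(t)=\lambda/(\lambda-it)$, then (B2) holds with $\beta=1$ and $B_1=i\lambda$. Condition (B4) holds because $q$ is bounded. We find $D_1=1/(4\sqrt\pi\lambda^2)$ and $D_2=3/(8\sqrt\pi\lambda^2)$. For $p=2$ and any process satisfying (B1),
$$nh^8\operatorname{var}\nabla\widehat f_n(x)\to\frac{3g(x)}{32\pi\lambda^4}\,I_2.$$

## 5. Proof of Main Results

Put
$$Z_j=h^{-p/2}L_h\Big(\frac{x-\mathbf Y_j}h\Big),\qquad S=\sum_{j=0}^{n-p}Z_j,\qquad\text{so that}\qquad\nabla\widehat f_n(x)=\frac{S}{(n-p)\,h^{(\beta+1/2)p+1}}.$$
Let $\mathcal X$ be the $\sigma$-field generated by $(X_i)_i$. Each component of $Z_j$ is a product of $p$ factors that involve distinct errors. Hence (2) gives
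$$\mu_j:=E(Z_j\mid\mathcal X)=h^{(\beta-1/2)p}\,(\nabla K)\Big(\frac{x-\mathbf X_j}h\Big). \tag{7}$$

### 5.1 Proof of Proposition 6

By (7), $E\nabla\widehat f_n(x)$ is $(n-p+1)/(n-p)$ times the gradient of
$$\int h^{-p}K\Big(\frac{x-y}h\Big)f(y)\,dy=\int K(u)f(x-hu)\,du.$$
Both integrals may be differentiated under the integral sign, since $\nabla K$ and $\nabla f$ are bounded. The gradient is thus $\int K(u)\nabla f(x-hu)\,du$, which tends to $\nabla f(x)$ by dominated convergence. □

### 5.2 Proof of Theorem 7

We must show that $n^{-1}\operatorname{var}S\to\sigma^2(x)I_p$.

*First part: lag zero.* By Lemma 4 ii), $L_hL_h^T\to LL^T$ in $L_1$. By (B4) and dominated convergence,
$$EZ_0Z_0^T=\int L_h(u)L_h(u)^Tg(x-hu)\,du\to g(x)\int LL^T=\sigma^2(x)I_p. \tag{8}$$
In particular $E|Z_j|^2\le C$.

*Second part: a fixed lag $l\ge1$.* Let $G$ be the event $\{|Y_{p+l}-x_p|\le\sqrt h\}$. The error $\epsilon_{p+l}$ has a density and is independent of $(Z_0,X_{p+l})$, so
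$$E\big(|Z_0|^2\mathbf 1_G\big)\le E|Z_0|^2\,\sup_yP\big(|\epsilon_1-y|\le\sqrt h\big)\to0.$$
Since $Y_{p+l}$ is the last coordinate of $\mathbf Y_l$ and $L_h$ converges in $L_2$,
$$E\big(|Z_l|^2\mathbf 1_{G^c}\big)\le\|g\|_\infty\int_{|u_p|>h^{-1/2}}|L_h(u)|^2du\to0.$$
The Cauchy–Schwarz inequality, applied on $G$ and on $G^c$, now gives
$$EZ_0Z_l^T\to0. \tag{9}$$

*Third part: summation.* Given $\mathcal X$, the vectors $Z_i$ and $Z_j$ are independent when $|i-j|\ge p$. The law of total variance therefore reads
$$\operatorname{var}S=\operatorname{var}\Big(\sum_j\mu_j\Big)+\sum_{|i-j|<p}\big(EZ_iZ_j^T-E\mu_i\mu_j^T\big).$$

By (7), each component of $\sum_j\mu_j$ is $h^{(\beta-1/2)p}$ times a sum $T$ as in Lemma 5, with each $F_i$ equal to $\overline K$ or $\overline K'$. Since $(2\beta-1)p\ge1$, the first term is $h^{(2\beta-1)p}\,o(n/h)=o(n)$.

The second sum has $O(n)$ terms, and $|\mu_j|\le Ch^{(\beta-1/2)p}\to0$ by (7). By stationarity, (8) and (9), this sum equals $n\sigma^2(x)I_p+o(n)$. This proves (6). □

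## 6. Conclusion

Under (B1)–(B4), the covariance matrix of the gradient estimate is
$$\frac{\sigma^2(x)I_p+o(1)}{nh_n^{(2\beta+1)p+2}},$$
and the dependence of the process does not appear in the leading term. Association is used only in Lemma 5, which concerns the ordinary kernel. This is why the proof needs no differentiability of $\phi_q$ or $\overline\phi_K$, and no assumption on the joint densities of pairs of blocks. Any application to estimating the mode should start from (6) rather than (1).

## References

Comte, F., Dedecker, J., & Taupin, M. L. (2008). Adaptive density deconvolution with dependent inputs. *Math. Methods Statist., 17*, 87–112. Numbering as in arXiv:math/0606166.

Djeddour, K., & Meddahi, S. (2014). Kernel gradient of density of probability estimate from contaminated associated observations. *International Journal of Statistics and Probability, 3*(1). doi:10.5539/ijsp.v3n1p24

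Esary, J., Proschan, F., & Walkup, D. (1967). Association of random variables, with applications. *Ann. Math. Statist., 38*, 1466–1474.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist., 19*, 1257–1272.

Lehmann, E. L. (1966). Some concepts of dependence. *Ann. Math. Statist., 37*, 1137–1153.

Masry, E. (1991). Multivariate probability density deconvolution for stationary random processes. *IEEE Trans. Inform. Theory, 37*, 1105–1115.

Masry, E. (2003). Deconvolving multivariate kernel density estimates from contaminated associated observations. *IEEE Trans. Inform. Theory, 49*, 2941–2952.

Newman, C. M. (1980). Normal fluctuations and the FKG inequalities. *Comm. Math. Phys., 74*, 119–128.

Newman, C. M. (1984). Asymptotic independence and limit theorems for positively and negatively dependent random variables. In *Inequalities in Statistics and Probability*, IMS Lecture Notes Monogr. Ser. 5, 127–140.

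Pitt, L. (1982). Positively correlated normal variables are associated. *Ann. Probab., 10*, 496–499.

Stefanski, L., & Carroll, R. J. (1990). Deconvoluting kernel density estimators. *Statistics, 21*, 169–184.

van Es, B., Spreij, P., & van Zanten, H. (2005). Nonparametric volatility density estimation for discrete time models. *J. Nonparametr. Stat., 17*. Numbering as in arXiv:math/0206142.
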